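# Regularized Distribution Matching Distillation Trains to the Optimal Transport Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Distribution Matching Distillation (RDMD) learns a one-step translation between two distributions by minimizing a diffusion-based divergence plus a small transport cost. Its global minimizers approach the optimal transport (OT) map. The loss is non-convex, however, so this does not determine what training finds. We answer this question for unconstrained generators, exact scores and Gaussian-smoothed targets with any number of modes. Every second-order stationary point that fits the target to a fixed accuracy approaches the OT map as the regularization coefficient vanishes. Moreover, the Monte Carlo noise already present in the RDMD gradient leads training to such a point. For an explicit family of weightings the accuracy condition is unnecessary, and training recovers the OT map, up to a vanishing bias, from every initialization. No convexity constraint or injected noise is used.

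## 1. Introduction

A model for unpaired image-to-image (I2I) translation should be fast, its outputs should follow the target distribution, and each output should correspond to its input. Diffusion distillation addresses the first two requirements. In particular, Distribution Matching Distillation (DMD) (Yin et al., 2024) fits a one-step generator to a pre-trained diffusion model. The third requirement is harder to verify, since any measure-preserving rearrangement of the inputs leaves the output distribution unchanged.

Rakitin, Shchekotov and Vetrov (2024) proposed RDMD, which adds the transport cost to the DMD loss with a coefficient $\lambda$. They showed that global minimizers converge to the OT map as $\lambda\to0$, and left convergence of the optimization as a hypothesis. This hypothesis is a serious one. For small $\lambda$, training has to minimize the cost near the non-convex set of all maps that fit the target, and even the most expensive such map can lie next to a stationary point.

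The global guarantees that we know for related dynamics restrict the map to gradients of convex functions, add entropic noise, or consider only linear maps between Gaussians. We show that RDMD needs none of these changes. Our contributions are the following.

1. We prove that, below a fixed level of the DMD loss, all local minima and all second-order stationary points of RDMD converge to the OT map as $\lambda\to0$.
2. We prove that the stochastic RDMD update always has a second-order stationary limit point, and deduce a guarantee for its last iterate.
3. We give explicit weightings for which the guarantee holds from every initialization. After a shift of the teacher's noise level, it covers every compactly supported target.

## 2. Background

### 2.1. Diffusion Models

We use the variance exploding process with $\sigma_t=t$. For a distribution $\mu$ on $\mathbb R^d$, put $\mu_t=\mu*\mathcal N(0,t^2\mathrm{Id})$. A diffusion model of $\mu$ supplies the scores $\nabla\log\mu_t$. As in implementations, noise levels range over $[\delta,T]$ with a small cut-off $\delta>0$.

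### 2.2. Distribution Matching Distillation

Let $X\sim p^{\mathcal S}$ be the input and $\rho=p^{\mathcal T}$ the target. By a *generator* we mean a square-integrable random vector $Y$ defined jointly with $X$, for example $Y=G(X)$. If $\nu$ is its law, the DMD loss is

$$\mathcal D(Y)=\int_\delta^T\omega_t\,\mathrm{KL}(\nu_t\|\rho_t)\,dt .$$

With $\varepsilon\sim\mathcal N(0,\mathrm{Id})$, its first variation is

$$\Phi(y)=\int_\delta^T\omega_t\,\mathbb E\,g_t(y+t\varepsilon)\,dt,\qquad g_t=\log\frac{\nu_t}{\rho_t}.$$

Thus $\nabla g_t$ is the difference between the fake and the target scores.

### 2.3. Unpaired I2I and optimal transport

The OT map $G^*$ minimizes $\mathbb E|X-G(X)|^2$ subject to $G(X)\sim\rho$. When the source has a density, $G^*$ exists, is unique and is the gradient of a convex function (Brenier, 1991). RDMD replaces the constraint by a penalty:

$$\mathcal L(Y)=\mathcal D(Y)+\lambda\,\mathbb E|X-Y|^2 .$$

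## 3. Methodology

### 3.1. Training procedure

We study the RDMD update with exact scores and a generator of unlimited capacity, so that each output can be moved separately. Draw independent $t_k\sim U[\delta,T]$ and $\varepsilon_k\sim\mathcal N(0,\mathrm{Id})$, and set

$$Y_{k+1}=Y_k-\eta_k\Gamma_k,\qquad \Gamma_k=(T-\delta)\,\omega_{t_k}\nabla g^k_{t_k}(Y_k+t_k\varepsilon_k)+2\lambda(Y_k-X).\tag{1}$$

Here $g^k$ is computed from the law of $Y_k$, taken over both the input and the past draws. This describes an infinite population of inputs, each with its own Monte Carlo samples.

We call a generator **stable** if, almost surely,

$$\nabla\Phi(Y)=2\lambda(X-Y),\qquad \nabla^2\Phi(Y)\succeq-2\lambda\,\mathrm{Id}.\tag{2}$$

These are the first- and second-order conditions for moving one output while the others stay fixed. Every local minimizer of $\mathcal L$ satisfies them (Lemma A.7).

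### 3.2. Analysis of the method

Let the target be $\rho=\bar p*\mathcal N(0,\kappa^2\mathrm{Id})$, where $\bar p$ is any distribution on the ball of radius $R$. Let $\delta\le\lambda^2$. The remaining assumptions and the formal statement are in Appendix A.2.

**Theorem 3.1.** *There is a threshold $d_0>0$, independent of $\lambda$ and $\delta$, such that the following holds with errors $o(1)$ that tend to zero uniformly as $\lambda\to0$.*

1. *Every stable generator with $\mathcal D(Y)\le d_0$ satisfies $\mathbb E|Y-G^*(X)|^2=o(1)$.*
2. *Every run of (1) with $\liminf_k\mathcal D(Y_k)\le d_0/2$ satisfies*
$$\limsup_{k\to\infty}\mathbb E|Y_k-G^*(X)|^2=o(1).$$

*If $\omega_t=t^pe^{-Mt^2}$ with $p\in[0,1]$ and $M>R^2/\kappa^4$, then $d_0=\infty$, so both conclusions hold without any condition on $\mathcal D$.*

For general weightings, including $\omega_t=1$ and $\omega_t=t$, the theorem says that a failure of training must be visible in the output distribution. Training cannot fit the target and keep a wrong correspondence. In particular, RDMD with small steps turns any sufficiently accurate DMD solution into an approximation of $G^*$, however that solution pairs inputs with outputs.

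The scores of $\rho$ are those of $\bar p$ at the shifted level $\sqrt{t^2+\kappa^2}$. The same teacher therefore handles discrete targets and targets on manifolds.

**Corollary 3.2.** *Let $\bar p$ be compactly supported, let $\bar G$ be the OT map from $p^{\mathcal S}$ to $\bar p$, and let $\tau>0$. There are $\kappa,\omega,\lambda,\delta$ such that (1), run with the shifted teacher, satisfies $\limsup_k\mathbb E|Y_k-\bar G(X)|^2\le\tau$ from every initialization with a finite fourth moment.*

A toy problem shows why the second-order condition and the noise are both needed. Take $p^{\mathcal S}=\rho=\mathcal N(0,1)$ and $Y=-rX$. Then $\Phi'(y)=c(r)y$, where

$$c(r)=\int_\delta^T\omega_t\Big(\frac1{1+t^2}-\frac1{r^2+t^2}\Big)dt .$$

The first condition in (2) reads $-rc(r)=2\lambda(1+r)$ and has a root $r=1-O(\lambda)$. This generator nearly fits the target, nearly maximizes the transport cost, and is a fixed point of exact gradient descent. It is not stable, because $\Phi''+2\lambda=-2\lambda/r$. By the theorem, the stochastic update leaves it and ends near the identity map.

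## 4. Related work

**Distribution matching.** The integrated KL loss and its particle update come from Wang et al. (2023), Luo et al. (2023) and Yin et al. (2024). The result closest to ours is the theorem of Rakitin et al. (2024), which treats global minimizers for $\delta=0$ and targets with densities on bounded convex sets. Kim et al. (2026) prove convergence of the DMD flow after adding a sufficiently strong Wasserstein attraction to the target. Their result concerns the output law and does not identify the learned map.

**Dynamics for optimal transport.** Angenent, Haker and Tannenbaum (2003) decrease the cost among maps that fit the target exactly. Their flow converges near maps with strictly convex potentials (Nguyen and Nguyen, 2020), and Jansson and Modin (2023) treat a Gaussian counterpart. Conforti, Lacker and Pal (2023) use Langevin noise to reach the entropic plan. They point out that without noise every invertible Monge coupling is stationary for their dynamics. Dumont, Lacombe and Vialard (2026) obtain exponential convergence to the OT map for strongly log-concave targets, by projecting the flow onto gradients of convex functions. We have no rate, but we use no projection and allow multimodal targets.

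**Escape from saddles.** Avoidance of unstable points by stochastic approximation goes back to Pemantle (1990). We borrow the comparison of two coupled runs from Jin et al. (2017), and the use of gradient noise correlated with negative curvature from Daneshmand et al. (2018). Yamamoto, Kim and Suzuki (2025) reach second-order points of functionals of measures by adding perturbations.

**Analytic tools.** Testing optimality along a diffusion is the flow interchange idea of Matthes, McCann and Savaré (2009). Balagué et al. (2013) use a Laplacian condition to study local minima of repulsive energies. Our compactness lemma adapts Murat's (1981) lemma on positive distributions.

## 5. Discussion and limitations

We have shown that the transport penalty in RDMD determines the outcome of training, and not only the global minimizer. The analysis is purely theoretical and does not include network approximation, finite populations or errors of the fake score. It gives no bound on $d_0$, on the required $\lambda$ or on the number of iterations, and all three may be poor for well-separated modes.

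The weightings for which we prove $d_0=\infty$ emphasize low noise levels. We do not know whether $d_0=\infty$ for all admissible weightings. We also do not prove that the shift in Corollary 3.2 can be omitted.

## References

- Acerbi, E., Fusco, N. Semicontinuity problems in the calculus of variations. *Arch. Ration. Mech. Anal.*, 1984.
- Angenent, S., Haker, S., Tannenbaum, A. Minimizing flows for the Monge–Kantorovich problem. *SIAM J. Math. Anal.*, 2003.
- Balagué, D., Carrillo, J. A., Laurent, T., Raoul, G. Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.*, 2013.
- Brenier, Y. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- Chen, H.-B., Chewi, S., Niles-Weed, J. Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.*, 2021.
- Conforti, G., Lacker, D., Pal, S. Projected Langevin dynamics and a gradient flow for entropic optimal transport. arXiv:2309.08598, 2023.
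- Daneshmand, H., Kohler, J., Lucchi, A., Hofmann, T. Escaping saddles with stochastic gradients. *ICML*, 2018.
- Dumont, T., Lacombe, T., Vialard, F.-X. Learning Monge maps with constrained drifting models. arXiv:2603.25182, 2026.
- Jansson, E., Modin, K. Convergence of the vertical gradient flow for the Gaussian Monge problem. arXiv:2305.19788, 2023.
- Jin, C., Ge, R., Netrapalli, P., Kakade, S., Jordan, M. How to escape saddle points efficiently. *ICML*, 2017.
- Kim, J., et al. sDMD: Sinkhorn distribution matching distillation. arXiv:2610.39889, 2026.
- Luo, W., et al. Diff-Instruct. *NeurIPS*, 2023.
- Matthes, D., McCann, R., Savaré, G. A family of nonlinear fourth order equations of gradient flow type. *Comm. PDE*, 2009.
- Murat, F. L'injection du cône positif de $H^{-1}$ dans $W^{-1,q}$ est compacte pour tout $q<2$. *J. Math. Pures Appl.*, 1981.
- Nguyen, H. Q., Nguyen, T. T. On global stability of optimal rearrangement maps. *Arch. Ration. Mech. Anal.*, 2020.
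- Otto, F., Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- Pemantle, R. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.
- Rakitin, D., Shchekotov, I., Vetrov, D. Regularized distribution matching distillation for one-step unpaired image-to-image translation. arXiv:2406.14762, 2024.
- Wang, Z., et al. ProlificDreamer. *NeurIPS*, 2023.
- Yamamoto, N., Kim, J., Suzuki, T. Hessian-guided perturbed Wasserstein gradient flows for escaping saddle points. *NeurIPS*, 2025.
- Yin, T., et al. One-step diffusion with distribution matching distillation. *CVPR*, 2024.

## A. Theory

### A.1. Proof outline

For a stable generator, (2) says that $X=\nabla u(Y)$, where $u(y)=|y|^2/2+\Phi(y)/(2\lambda)$, and that $\nabla^2u\succeq0$ on the support of $\nu$. If $u$ were convex everywhere, the coupling would be optimal. The difficulty is that $\nu$ may have gaps, where stability says nothing. Even tiny gaps could carry all the negative curvature of $u$, because $\Phi$ is divided by $\lambda$.

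We overcome this with the identity (10), which transfers the second-order condition from $\nu$ to $\rho$. Its main remainder has a favourable sign, and the other remainders are $o(\lambda)$. The proof has four steps.

1. Training has a stable limit point (A.4).
2. The outputs of a stable generator match the target with an averaged Fisher error $O(\lambda)$ (A.5 and A.6).
3. The second-order condition passes to the target, uniformly over Lipschitz test functions (A.7).
4. This uniformity rules out oscillations, and the inverse maps converge to the gradient of a convex function (A.8).

### A.2. Assumptions and theorem statement

**Assumption A.1.** The source has a density and a finite fourth moment. The target is $\rho=\bar p*\mathcal N(0,\kappa^2\mathrm{Id})$, with $\kappa>0$ and $\bar p$ supported in $B_R=\{|y|\le R\}$.

**Assumption A.2.** The weighting is measurable, and $c_\omega t\le\omega_t\le C_\omega$ on $(0,T]$ for some positive constants.

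**Assumption A.3.** We have $\mathbb E|Y_0|^4<\infty$ and $\eta_k=\eta(k+1)^{-\gamma}$, where $\eta>0$ and $\gamma\in(1/2,1)$.

Put $a_t=\kappa^2+t^2$. We will also consider the optional condition that, for some $\vartheta\in(0,1)$,

$$2R^2r\int_r^T\frac{\omega_t}{a_t}\,dt\le\vartheta^2a_r\omega_r\qquad\text{for all }r\in(0,T].\tag{W}$$

It holds for every weighting if $R=0$. It also holds for the explicit weightings of Theorem 3.1, for which the left side is at most $R^2\omega_r/(M\kappa^2)$.

**Theorem A.4.** *Under Assumptions A.1–A.3 there is $d_0\in(0,\infty]$, depending only on $p^{\mathcal S},\rho,\omega,T$ and equal to $\infty$ under (W), with the following property. For every $\tau>0$ there is $\lambda_0>0$, depending only on these data and $\tau$, such that for $0<\lambda\le\lambda_0$ and $0<\delta\le\lambda^2$:*

*(a) Every stable generator with $\mathcal D(Y)\le d_0$ has $\mathbb E|Y-G^*(X)|^2\le\tau$ and $\mathcal D(Y)\le\tau\lambda$.*

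*(b) Every run of (1) with $\liminf_k\mathcal D(Y_k)\le d_0/2$ has $\limsup_k\mathbb E|Y_k-G^*(X)|^2\le\tau$.*

*(c) The hypothesis of (b) holds if $\mathcal D(Y_0)\le d_0/4$ and $\eta$ is small enough, depending on $\lambda,\delta,Y_0$.*

### A.3. Theoretical background

Let $Z_t=Y+w_{t^2}$, where $w$ is a Brownian motion independent of $(X,Y)$, and write $U=Z_\delta$. The symbol $\mathbb E_\rho$ refers to the same process started from $\rho$. We write $\|\cdot\|_p$ for $L^p$ norms. Integrals in $t$ without limits run over $[\delta,T]$. Define

$$K(t)=\mathrm{KL}(\nu_t\|\rho_t),\qquad I(t)=\mathbb E|\nabla g_t(Z_t)|^2,\qquad\mathcal I=\int\omega_tI(t)\,dt .$$

We use the following standard results.

**Tweedie's formula.** For $0\le r<t$,
$$\mathbb E[Z_r-Z_t\mid Z_t]=(t^2-r^2)\nabla\log\nu_t(Z_t).$$
For the target, $\nabla\log\rho_t(z)=(b_t(z)-z)/a_t$, where $b_t$ is the posterior mean of the mixture centre. It satisfies $|b_t|\le R$ and $0\preceq\nabla b_t\preceq R^2\kappa^{-2}\mathrm{Id}$. Moreover,
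$$\mathbb E_\rho[b_r(Z_r)\mid Z_t]=b_t(Z_t),\qquad\mathbb E_\rho[\nabla\log\rho_r(Z_r)\mid Z_t]=\nabla\log\rho_t(Z_t).$$

**De Bruijn's identity and the chain rule.** For $0<r<t$, we have $K(r)-K(t)=\int_r^tsI(s)\,ds$. The same quantity is the $\nu_t$-average of the KL divergence between the laws of $Z_r$ given $Z_t$ under $\nu$ and under $\rho$.

**Distances.** The Hellinger distance $H(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_{L^2}$ decreases under convolution, and $H^2\le\mathrm{KL}$. Pinsker's inequality is $\|\mu-\mu'\|_{L^1}^2\le2\,\mathrm{KL}$.

**Log-Sobolev and Talagrand inequalities** (Chen et al., 2021; Otto and Villani, 2000). Uniformly in $t\le T$, we have $K(t)\le CI(t)$ and $W_2^2(\nu_t,\rho_t)\le CK(t)$. An $\alpha$-strongly log-concave law $\mu$ satisfies $W_2^2(\cdot,\mu)\le(2/\alpha)\mathrm{KL}(\cdot\|\mu)$.

For $\delta\le T/2$, these facts and Assumption A.2 give

$$W_2^2(\nu_T,\rho_T)\le CK(T)\le C'\mathcal D,\qquad\mathcal D\le C\mathcal I,\qquad K(\delta)\le C\mathcal I.\tag{3}$$

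In particular, $\mathbb E|Y|^2\le C(1+\mathcal D)$. Comparing characteristic functions and second moments shows that $\mathcal D\to0$ implies $W_2(\nu,\rho)\to0$.

**Gebelein's inequality.** If $\varepsilon,\varepsilon'$ are jointly Gaussian standard vectors with cross-covariance $\varrho\,\mathrm{Id}$, then $|\mathrm{Cov}(f(\varepsilon),h(\varepsilon'))|\le|\varrho|\,\|f\|_2\|h\|_2$.

**Lipschitz truncation** (Acerbi and Fusco, 1984). For $\psi\in W^{1,4}(\mathbb R^d)$ and $M>0$, some $M$-Lipschitz function agrees with $\psi$ outside a set of measure at most $C\|\psi\|_{W^{1,4}}^4/M^4$.

**Brenier's theorem.** For marginals with finite second moments, a coupling concentrated on the gradient of a convex function is optimal. If the source has a density, the optimal coupling is unique and is induced by a map.

**Lemma A.5.** *Suppose that the laws of $Y_n$ converge to $\mu$ in $W_2$ and $\limsup\mathbb E|X-Y_n|^2\le W_2^2(p^{\mathcal S},\mu)$. Then $\mathbb E|Y_n-G_\mu(X)|^2\to0$, where $G_\mu$ is the OT map to $\mu$.*

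*Proof.* Every limit in law of $(X,Y_n)$ is optimal, so it is the law of $(X,G_\mu(X))$. Approximating $G_\mu$ in $L^2$ by bounded continuous maps gives $\mathbb E[Y_n\cdot G_\mu(X)]\to\mathbb E|G_\mu(X)|^2$. Now expand the square. ∎

**Lemma A.6.** *Fix $\delta$ and a bound on the second moment of $\nu$. Uniformly in $t\in[\delta,T]$,*
$$|g_t(z)|+|\nabla g_t(z)|^2+|\nabla^2g_t(z)|\le C(1+|z|^2).$$
*If such laws converge weakly, then $g_t$ converges in $C^2_{\rm loc}$ uniformly in $t$, and $\Phi$ converges in $C^2_{\rm loc}$.*

*Proof.* By Jensen's inequality,
$$1\le\mathbb E\big[e^{|Y-z|^2/2t^2}\mid Z_t=z\big]=\frac{(2\pi t^2)^{-d/2}}{\nu_t(z)}\le e^{\mathbb E|Y-z|^2/2t^2}.$$
This bounds $\log\nu_t$ and the posterior second moment of $Y-z$, which controls the first two derivatives of $\log\nu_t$. The same applies to $\rho$. Gaussian convolutions converge locally uniformly with their derivatives, and dominated convergence handles $\Phi$. ∎

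For two generators $Y,Y'$, with $\Phi$ computed from $Y$, the definitions give

$$\mathcal D(Y')-\mathcal D(Y)=\mathbb E[\Phi(Y')-\Phi(Y)]+\int\omega_t\,\mathrm{KL}(\nu'_t\|\nu_t)\,dt.\tag{4}$$

**Lemma A.7.** *If $Y=G(X)$ minimizes $\mathcal L$ among maps uniformly close to $G$, then $Y$ is stable.*

*Proof.* Put $f_x(y)=\Phi(y)+\lambda|x-y|^2$. Let $Y'=Y+h\mathbf 1_A$, where $h$ is a small vector and $A\subset\{|Y|\le N\}$ is an event determined by $X$. Then
$$|\nu'_t-\nu_t|\le C\,\mathbb P(A)\,e^{-|z|^2/2t^2+C|z|},\qquad\nu_t\ge c\,e^{-|z|^2/2t^2-C|z|}.$$
Bounding KL by the chi-square divergence in (4), we obtain
$$0\le\mathbb E\big[\mathbf 1_A(f_X(Y+h)-f_X(Y))\big]+C\,\mathbb P(A)^2 .$$
The source has no atoms, so $A$ can be taken arbitrarily small. Hence $f_X(Y+h)\ge f_X(Y)$ almost surely for all small rational $h$, which implies (2). ∎

### A.4. Training reaches a stable generator

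In this subsection $\lambda>0$ and $\delta\in(0,T)$ are fixed, and constants may depend on them and on the run.

**Proposition A.8.** *For every run of (1), $\mathcal L(Y_k)$ converges. A subsequence of $(X,Y_k)$ converges in law to a stable generator whose loss is $\lim_k\mathcal L(Y_k)$.*

*Proof.* **Descent.** Tweedie's formula gives $\|\nabla\log\nu_t(Z_t)\|_4\le C/\delta$ for every $\nu$. By the formula for $\nabla\log\rho_t$, we can therefore write $\Gamma_k=c_kY_k+\Gamma'_k$ with $2\lambda\le c_k\le C$ and $\|\Gamma'_k\|_4\le C$. Once $C\eta_k\le1$,
$$\|Y_{k+1}\|_4\le(1-2\lambda\eta_k)\|Y_k\|_4+C\eta_k .$$
Hence $Y_k$ and $\Gamma_k$ are bounded in $L^4$.

The conditional mean of $\Gamma_k$ given the past is $V_k=\nabla\Phi_k(Y_k)+2\lambda(Y_k-X)$. Apply (4) with $\mathrm{KL}(\nu'_t\|\nu_t)\le\mathbb E|Y'-Y|^2/(2t^2)$, and expand $\Phi_k$ by Taylor's formula using Lemma A.6. This gives

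$$\mathcal L(Y_{k+1})\le\mathcal L(Y_k)-\eta_k\|V_k\|_2^2+C\eta_k^2,\tag{5}$$

where $C$ is uniform over small $\eta$. Thus $\mathcal L(Y_k)$ converges and $\sum_k\eta_k\|V_k\|_2^2<\infty$.

**Long blocks with little motion.** The interval $[n,2n)$ contains at least $cn^{1-\gamma}/\log^2n$ disjoint blocks of length $\lceil n^\gamma\log^2n\rceil$. On one of them, say $[k_0,k_1)$,
$$\sum\eta_k\asymp\log^2n,\qquad\sum\eta_k^2\le Cn^{-\gamma}\log^2n,\qquad\sum\eta_k\|V_k\|_2^2\le Cn^{\gamma-1}\log^2n .$$
Cauchy–Schwarz for the drift and Doob's inequality for the noise give

$$\mathbb E\max_{k_0\le k\le k_1}|Y_k-Y_{k_0}|^2\to0.\tag{6}$$

Along a subsequence, $(X,Y_{k_0})$ converges in law to some $(X,Y)$. By (6) and Lemma A.6, $g^k_t\to g_t$ and $\Phi_k\to\Phi$ in $C^2_{\rm loc}$, uniformly over the block. Since $\mathcal D(Y)=\mathbb E\Phi(Y)$ and fourth moments are bounded, $\mathcal L(Y)=\lim_k\mathcal L(Y_k)$. The minimum of $\|V_k\|_2$ over the block tends to zero, so $Y$ satisfies the first condition in (2).

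**Negative curvature forces noise.** Suppose the second condition fails. Then, at some $y_0$ in the support of $Y$, the matrix $A=\nabla^2\Phi(y_0)+2\lambda\mathrm{Id}$ has least eigenvalue $-\alpha<0$. Let $e$ be a corresponding unit eigenvector and put $S=(T-\delta)\omega_t\nabla g_t(y_0+t\varepsilon)$, with $t\sim U[\delta,T]$. Gaussian integration by parts gives
$$\mathbb E\big[(S\cdot e)(\varepsilon\cdot e)/t\big]=\partial_{ee}\Phi(y_0)\ne0 .$$
Therefore $S\cdot e$ is not almost surely constant.

Define a second run $Y'_k$ by resampling $(t_{k_0},\varepsilon_{k_0})$ and keeping all other draws. It has the same law as the first run. Let $u_k=Y_k-Y'_k$. By the non-constancy of $S\cdot e$ and the local uniform convergence of $\nabla g^k_t$, there is $c>0$ such that for every small $r>0$ the event

$$|Y_{k_0}-y_0|<r,\qquad|u_{k_0+1}\cdot e|\ge c\,\eta_{k_0},\qquad|u_{k_0+1}|\le\eta_{k_0}/c\tag{7}$$

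has probability bounded below as $n\to\infty$. By (6), the same is true if we also require that both runs stay within $2r$ of $y_0$ throughout the block.

**The two runs separate.** For $k>k_0$ we have $u_{k+1}=(\mathrm{Id}-\eta_kA_k)u_k$, where
$$A_k=2\lambda\mathrm{Id}+(T-\delta)\omega_{t_k}\int_0^1\nabla^2g^k_{t_k}(Y'_k+su_k+t_k\varepsilon_k)\,ds .$$
Let $\bar A_k$ be its conditional mean given the past. Set $M_k=A_k-\bar A_k$ when both $Y_k$ and $Y'_k$ are within $2r$ of $y_0$, and $M_k=0$ otherwise. In the first case $|\bar A_k-A|\le\iota(r)+o(1)$, where $\iota(r)\to0$ as $r\to0$. In both cases $|M_k|\le C(1+|\varepsilon_k|^2)$.

Put $N_k=\sum_{k_0<j<k}\eta_jM_j$. By Gaussian tail bounds and Doob's inequality, with probability tending to one we have $|M_k|\le\log^2n$ and $|N_k|\le n^{-1/4}$ on the whole block. In the recursion for $\tilde u_k=(\mathrm{Id}+N_k)u_k$ the term $\eta_kM_ku_k$ cancels. On the intersection of all the events above, we get
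$$\tilde u_{k+1}=(\mathrm{Id}-\eta_kA+\eta_kE_k)\tilde u_k,\qquad|E_k|\le\iota(r)+o(1).$$

Let $\Pi$ project onto the eigenspace of $-\alpha$, and set $Q(u)=C_0|\Pi u|^2-|u-\Pi u|^2$ with $C_0=c^{-2}+c^{-4}$. By (7), $Q(\tilde u_{k_0+1})\ge\eta_{k_0}^2$. Choose $\alpha'\in(0,\alpha)$ so that all other eigenvalues of $A$ exceed $-\alpha'$. Writing $Q$ also for the associated bilinear form, $-Q(u,Au)-\alpha'Q(u)$ is positive definite. Hence, for small $r$ and large $n$,
$$Q(\tilde u_{k+1})\ge(1+2\alpha'\eta_k)Q(\tilde u_k).$$
It follows that $Q(\tilde u_{k_1})\ge\eta_{k_0}^2e^{c'\log^2n}\to\infty$ on an event of positive probability. This contradicts $|u_{k_1}|\le4r$. ∎

### A.5. Two comparison estimates

From now on, constants do not depend on $\lambda$, $\delta$ or the generator. The first estimate compares conditional expectations under $\nu$ and $\rho$ without any lower bound on $\nu$.

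**Lemma A.9.** *Let $0<r<t$ and suppose $\mathbb E_\rho[F(Z_r,Z_t)\mid Z_t]=0$. Put*
$$[F]^2=\sup_y\mathbb E\big[|F|^2\mid Z_r=y\big]+\sup_z\mathbb E_\rho\big[|F|^2\mid Z_t=z\big].$$
*Then $\|\mathbb E[F(Z_r,Z_t)\mid Z_t]\|_2\le5\,[F]\,H(\nu_r,\rho_r)$.*

*Proof.* Let $q$ be the transition density from $Z_r$ to $Z_t$. Define
$$f(z)=\mathbb E[F\mid Z_t=z],\qquad S(z)=\int|F|^2q\,(\sqrt{\nu_r}-\sqrt{\rho_r})^2\,dy .$$
Then $\int S\le[F]^2H^2(\nu_r,\rho_r)$. By the centring assumption and Cauchy–Schwarz,
$$\nu_t|f|=\Big|\int Fq\,(\nu_r-\rho_r)\,dy\Big|\le\sqrt S\,(\sqrt{\nu_t}+\sqrt{\rho_t}).$$
Where $\rho_t\le4\nu_t$, this gives $\nu_t|f|^2\le9S$. Elsewhere,
$$\nu_t|f|^2\le\int|F|^2q\,\nu_r\,dy\le2S+2[F]^2\rho_t\le2S+8[F]^2(\sqrt{\rho_t}-\sqrt{\nu_t})^2 .$$
Integrate in $z$ and use $H(\nu_t,\rho_t)\le H(\nu_r,\rho_r)$. ∎

The second estimate allows us to test (2) with functions of the slightly noised output $U$.

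**Lemma A.10.** *For a bounded vector field $\xi$, a bounded Lipschitz function $\chi$ and a unit vector $e$,*
$$\Big|\mathbb E[\xi(U)\cdot\nabla\Phi(Y)]-\int\omega_t\,\mathbb E[\xi(U)\cdot\nabla g_t(Z_t)]\,dt\Big|\le C\|\xi\|_\infty\sqrt{\delta\mathcal I},$$
$$\Big|\mathbb E[\chi(U)\partial_{ee}\Phi(Y)]-\int\omega_t\,\mathbb E[\chi(U)\partial_{ee}g_t(Z_t)]\,dt\Big|\le C\,\mathrm{Lip}(\chi)\sqrt{\delta\mathcal I},$$
$$\mathbb E\big|\nabla\Phi(Y)-\mathbb E[\nabla\Phi(Y)\mid U]\big|\le C\sqrt{\delta\mathcal I}.$$

*Proof.* We have $\int\omega_t(\delta/t)\sqrt{I(t)}\,dt\le C\sqrt{\delta\mathcal I}$. It therefore suffices to bound the contribution of level $t$ by a multiple of $(\delta/t)\sqrt{I(t)}$.

In the first estimate, this contribution is the expected covariance of $\xi(U)$ and $\nabla g_t(Z_t)$ given $Y$. The two noises have correlation $\delta/t$, so Gebelein's inequality applies.

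For the second, let $\chi_0=\chi(U)-\mathbb E[\chi(U)\mid Y]$, so that $\|\chi_0\|_4\le C\delta\,\mathrm{Lip}(\chi)$. Gaussian integration by parts gives
$$\mathbb E[\chi_0\,\partial_{ee}g_t(Z_t)]=t^{-2}\,\mathbb E\big[(\chi_0\,e\cdot w_{t^2}-\delta^2\partial_e\chi(U))\,\partial_eg_t(Z_t)\big],$$
and Cauchy–Schwarz gives the bound.

For the third, let $Y'$ be a conditionally independent copy of $Y$ given $U$, so that $\|Y-Y'\|_2\le C\delta$. Put $P(y)=\|\nabla g_t(y+t\varepsilon)\|_2$. The Hellinger distance between $\mathcal N(y,t^2\mathrm{Id})$ and $\mathcal N(y',t^2\mathrm{Id})$ is at most $|y-y'|/(2t)$. Hence
$$|\mathbb E\nabla g_t(y+t\varepsilon)-\mathbb E\nabla g_t(y'+t\varepsilon)|\le\frac{|y-y'|}{2t}\big(P(y)+P(y')\big).$$
Average over $(Y,Y')$ and use $\mathbb EP(Y)^2=I(t)$. ∎

### A.6. The output distribution of a stable generator

Define
$$\beta_t=\mathbb E[b_\delta(U)-b_t(Z_t)\mid Z_t],\qquad\mathcal E=\int\omega_t\,\mathbb E[\beta_t\cdot\nabla g_t(Z_t)]\,dt .$$

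**Lemma A.11.** *Let $Y$ be stable, with $\lambda\le1$ and $\delta\le\min(\lambda^2,T/2)$. Then*

$$\int\omega_ta_tI(t)\,dt=-\kappa^2\,\mathbb E\Delta\Phi(Y)+\mathbb E[(Y-b_\delta(U))\cdot\nabla\Phi(Y)]+\mathcal E+O(\lambda\sqrt{\mathcal I}),\tag{8}$$

$$\mathcal I\le C,\qquad\int\omega_ta_tI(t)\,dt\le C\lambda+\mathcal E.\tag{9}$$

*Under (W), $\mathcal D(Y)\le C\lambda$.*

*Proof.* Integration by parts and Tweedie's formula give
$$\mathbb E[Y\cdot\nabla g_t(Z_t)-\kappa^2\Delta g_t(Z_t)]=\mathbb E[(Z_t+a_t\nabla\log\nu_t(Z_t))\cdot\nabla g_t(Z_t)]=a_tI(t)+\mathbb E[(b_t\cdot\nabla g_t)(Z_t)].$$
Integrate against $\omega_t$ and apply Lemma A.10 with $\xi=b_\delta$ to obtain (8).

By (2) and the inequality $(Y-b)\cdot(X-Y)\le|X-b|^2/4$, the first two terms on the right of (8) sum to at most $C\lambda$. Since $\mathcal I$ is finite and $|\mathcal E|\le C\sqrt{\mathcal I}$, we get (9).

Pinsker's inequality and the chain rule give $\|\beta_t\|_2^2\le2R^2\int_\delta^trI(r)\,dr$. Under (W), Cauchy–Schwarz and Fubini's theorem then yield
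$$\mathcal E\le\Big(\int\omega_ta_tI\,dt\Big)^{1/2}\Big(\int\frac{\omega_t}{a_t}\|\beta_t\|_2^2\,dt\Big)^{1/2}\le\vartheta\int\omega_ta_tI\,dt .$$
Now (9) and (3) give $\mathcal D\le C\mathcal I\le C'\lambda$. ∎

Until the end of A.8, we fix a sequence of stable generators with

$$\lambda\to0,\qquad0<\delta\le\lambda^2,\qquad\mathcal D\to0,\tag{S}$$

and omit its index. By (3), $\nu\to\rho$ in $W_2$.

**Lemma A.12.** *Under (S), $\mathcal I+K(\delta)=O(\lambda)$. For every $r,N>0$, we have $\nabla g_t(z)=o(\sqrt\lambda)$ uniformly over $t\in[r,T]$ and $z\in B_N$.*

*Proof.* Put $\theta=\lambda+\mathcal I$, so that $K(\delta)\le C\theta$.

**Step 1: $\theta\to0$.** For fixed $r$, monotonicity of $K$ gives $K(r)\le C_r\mathcal D\to0$. By de Bruijn's identity,
$$|\mathcal E|\le2R\int\omega_t\sqrt{I(t)}\,dt\le C\sqrt{r\mathcal I}+C\sqrt{K(r)/r}.$$
Since $r$ is arbitrary, (9) implies $\mathcal I\to0$.

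**Step 2: the linearized error vanishes.** The functions $v=(\sqrt{\nu_\delta}-\sqrt{\rho_\delta})/\sqrt\theta$ are bounded in $L^2(dy)$. Along a subsequence on which they converge weakly,
$$\frac{\nu_\delta-\rho_\delta}{\sqrt\theta}=2v\sqrt{\rho_\delta}+\sqrt\theta\,v^2\rightharpoonup h\rho\quad\text{in }L^1,$$
where $h\in L^2(\rho)$ and $\int h\rho=0$. Let $h_t(z)=\mathbb E_\rho[h(Y)\mid Z_t=z]$. Convolving with Gaussians, we find that
$$\frac{\nu_t/\rho_t-1}{\sqrt\theta}\to h_t,\qquad\frac{\nabla g_t}{\sqrt\theta}\to\nabla h_t$$
uniformly on $[r,T]\times B_N$. By Fatou's lemma, $\int_0^T\omega_t\,\mathbb E_\rho|\nabla h_t(Z_t)|^2dt\le1$.

For a vector field $\xi\in C_c^\infty$, the first condition in (2) gives
$$\int\omega_t\,\mathbb E[\xi(Y)\cdot\nabla g_t(Z_t)]\,dt=O(\lambda)=o(\sqrt\theta).$$
By Cauchy–Schwarz, the regions $t<r$ and $|Z_t|>N$ contribute at most $C\sqrt\theta(\sqrt r+1/N)$. We can therefore divide by $\sqrt\theta$ and pass to the limit:
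$$0=\int_0^T\omega_t\,\mathbb E_\rho[\xi(Y)\cdot\nabla h_t(Z_t)]\,dt=-\int\Psi\,\mathrm{div}(\rho\xi)\,dy,\qquad\Psi(y)=\int_0^T\omega_t\,\mathbb Eh_t(y+t\varepsilon)\,dt .$$
Since $\rho>0$ everywhere, the function $\Psi\in L^2(\rho)$ is constant. Hence
$$0=\int\Psi h\rho=\int_0^T\omega_t\,\mathbb E_\rho h_t(Z_t)^2\,dt .$$
Gaussian convolution is injective, so $h=0$. Thus, along the whole sequence, $\nu_t/\rho_t-1$ and $\nabla g_t$ are $o(\sqrt\theta)$ on $[r,T]\times B_N$.

**Step 3: $H^2(\nu_r,\rho_r)=o(\theta)$ for fixed $r$.** Choose $s\in[r/2,r]$ with $I(s)\le C_r\theta$, and put $f=\sqrt{\nu_s/\rho_s}-1$. Expanding $\int\mathrm{div}(zf^2\rho_s)\,dz=0$ and using Young's inequality gives
$$\int|z|^2f^2\rho_s\le C\int(f^2+|\nabla f|^2)\rho_s\le C(K(s)+I(s))\le C_r\theta .$$
So the part of $\int f^2\rho_s$ outside $B_N$ is at most $C_r\theta/N^2$. The part inside is $o(\theta)$ by Step 2. Finally, $H^2(\nu_r,\rho_r)\le\int f^2\rho_s$.

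**Step 4: $\theta=O(\lambda)$.** Fix a small $r$. For $t\le r$, the law of $U$ given $Z_t$ under $\rho$ is $1/(2t^2)$-strongly log-concave. Since $b_\delta$ is Lipschitz, Talagrand's inequality and the chain rule give $\|\beta_t\|_2\le Cr\sqrt\theta$. For $t>r$, the Markov property gives
$$\beta_t=\mathbb E[\beta_r\mid Z_t]+\mathbb E[b_r(Z_r)-b_t(Z_t)\mid Z_t].$$
The last term is $o(\sqrt\theta)$ in $L^2$ by Lemma A.9 and Step 3. Since $r$ is arbitrary, $\sup_t\|\beta_t\|_2=o(\sqrt\theta)$, and so $\mathcal E=o(\theta)$. Now (9) gives $\theta\le C\lambda+o(\theta)$. ∎

### A.7. Transfer of the second-order condition

Let $\mathcal C_N$ be the class of Lipschitz functions supported in $B_N$ with $|\chi|,|\nabla\chi|\le N$. For a unit vector $e$, put $\mathcal A_e\chi=\partial_e(\chi\rho_\delta)/\rho_\delta$.

**Lemma A.13.** *Under (S), for fixed $N$ and uniformly over $\chi\in\mathcal C_N$,*

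$$\mathbb E[\chi(U)\partial_{ee}\Phi(Y)]+\mathbb E[\mathcal A_e\chi(U)\,\partial_e\Phi(Y)]=-\int\omega_t\,\mathbb E\big[\chi(Z_t)(\partial_eg_t(Z_t))^2\big]dt+o(\lambda).\tag{10}$$

*Proof.* By Lemma A.10, the left side equals
$$\int\omega_t\,\mathbb E\big[\chi(U)\partial_{ee}g_t(Z_t)+\mathcal A_e\chi(U)\partial_eg_t(Z_t)\big]dt+o(\lambda).$$
Put $v=t^2-\delta^2$. Integration by parts in $Z_t-U$ replaces $\chi(U)\partial_{ee}g_t$ by $v^{-1}\chi(U)\,e\cdot(Z_t-U)\,\partial_eg_t$. Write $\chi(U)=\chi(Z_t)+(\chi(U)-\chi(Z_t))$, and use
$$\mathbb E[(Z_t-U)/v\mid Z_t]=-(\nabla g_t+\nabla\log\rho_t)(Z_t).$$
The expectation becomes $-\mathbb E[\chi(Z_t)(\partial_eg_t)^2]+\mathbb E[F_t(U,Z_t)\,\partial_eg_t]$, where
$$F_t(y,z)=(\chi(y)-\chi(z))\frac{e\cdot(z-y)}v+\mathcal A_e\chi(y)-\chi(z)\,\partial_e\log\rho_t(z).$$

We check the hypotheses of Lemma A.9. The derivative in $y$ along $e$ of $(\chi(y)-\chi(z))\rho_\delta(y)e^{-|z-y|^2/2v}$ integrates to zero. Together with $\mathbb E_\rho[\partial_e\log\rho_\delta(U)\mid Z_t]=\partial_e\log\rho_t(Z_t)$, this gives $\mathbb E_\rho[F_t\mid Z_t]=0$. Also,
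$$|F_t(y,z)|\le C_N\big(1+|z-y|^2/v\big)\,\mathbf 1\{\min(|y|,|z|)\le N\}.$$
Given $U=y$, we have $Z_t=y+\sqrt v\,\varepsilon$. Given $Z_t=z$, under $\rho$ we have
$$U=z+\frac v{a_t}(\bar y-z)+\sqrt{\frac{va_\delta}{a_t}}\;\varepsilon$$
with a random centre $\bar y\in B_R$. In both representations, $F_t\ne0$ forces $|z|\le C_N(1+|\varepsilon|)$ and $|F_t|\le C_N(1+|\varepsilon|^2)$. Consequently, uniformly in $t$ and $\chi$,
$$[F_t]\le C_N,\qquad[F_t\mathbf 1_{|z|>M}]\le\iota_M,$$
where $\iota_M\to0$ as $M\to\infty$.

Now split $\int\omega_t\,\mathbb E[F_t\,\partial_eg_t]\,dt$ into three regions and apply Lemmas A.9 and A.12.

- The region $t<r$ contributes at most $C_N\lambda\sqrt r$.
- The region $t\ge r$, $|Z_t|>M$ contributes at most $C\lambda\iota_M$.
- In the remaining region $\partial_eg_t=o(\sqrt\lambda)$ uniformly, so it contributes $o(\lambda)$.

Letting $r\to0$ and $M\to\infty$ proves (10). ∎

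**Lemma A.14.** *Under (S), $\mathcal D=o(\lambda)$ and $\int\omega_t\sqrt{I(t)}\,dt=o(\sqrt\lambda)$.*

*Proof.* Take $0\le\chi\le1$ equal to $1$ on $B_{N/2}$, supported in $B_N$, with $|\nabla\chi|\le2/N$. Sum (10) over an orthonormal basis and multiply by $\kappa^2$. This gives an expression for $\kappa^2\int\omega_t\mathbb E[(\chi|\nabla g_t|^2)(Z_t)]\,dt$, a quantity which is at most $\kappa^2\mathcal I$. Subtract it from (8), in which $\mathcal E=o(\lambda)$ by Step 4 above. We obtain
$$\int\omega_tt^2I(t)\,dt\le-\kappa^2\,\mathbb E[(1-\chi(U))\Delta\Phi(Y)]+\mathbb E[V\cdot\nabla\Phi(Y)]+o(\lambda),$$
where
$$V=Y-b_\delta(U)+\kappa^2(\nabla\chi+\chi\nabla\log\rho_\delta)(U).$$
Up to $o(1)$ in $L^2$, the vector $V$ equals $(1-\chi(U))(U-b_\delta(U))+\kappa^2\nabla\chi(U)$. By (2), the right side is at most
$$C\lambda\big(\mathbb P(|U|>N/2)+\|V\|_2\big)+o(\lambda).$$
The variables $|U|^2$ are uniformly integrable and $N$ is arbitrary. Hence $J:=\int\omega_tt^2I\,dt=o(\lambda)$.

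Splitting at $t=r$ and using the log-Sobolev inequality, we get
$$\mathcal D\le CrK(\delta)+CJ/r^2,\qquad\int\omega_t\sqrt I\,dt\le C\sqrt{r\mathcal I}+C\sqrt J/r .$$
Both claims follow from Lemma A.12, since $r$ is arbitrary. ∎

### A.8. Identification of the limit

**Lemma A.15.** *Let $m_n$ be vector fields bounded in $L^4_{\rm loc}(\mathbb R^d)$. Suppose that, for every $N$ and every unit vector $e$,*

$$\limsup_{n\to\infty}\ \sup_{0\le\psi\in\mathcal C_N}\int\partial_e\psi\;(m_n\cdot e)\,dy\le0.\tag{11}$$

*Then a subsequence converges strongly in $L^2_{\rm loc}$.*

*Proof.* Pass to a subsequence with $m_n\rightharpoonup m$. We first claim that

$$\int\partial_e\psi_n\,(m_n\cdot e)\,dy\to0\tag{12}$$

whenever $\psi_n\rightharpoonup0$ in $W^{1,4}$ with supports in a fixed ball. Let $\zeta\ge0$ be a smooth cut-off equal to $1$ on that ball. If the $\psi_n$ are uniformly Lipschitz and tend to zero uniformly, (12) follows by applying (11) to $\|\psi_n\|_\infty\zeta\pm\psi_n$.

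In general, $\psi_n\to0$ in measure, so there are $s_n\to0$ with $|\{|\psi_n|>s_n\}|\to0$. Take an $M$-Lipschitz truncation of $\psi_n$, clip it to $[-s_n,s_n]$ and multiply it by $\zeta$. The resulting functions $\hat\psi_n$ fall under the previous case. They agree with $\psi_n$ outside a set of measure $CM^{-4}+o(1)$, so Hölder's inequality gives
$$\|\nabla\psi_n-\nabla\hat\psi_n\|_2\le C/M+o(1).$$
Letting $M\to\infty$ proves (12).

Polarization in $e$ turns (12) into
$$\int(\partial_i\psi_n\,m_{n,j}+\partial_j\psi_n\,m_{n,i})\,dy\to0,$$
and the same holds with $m_n-m$ in place of $m_n$. Fix any $\zeta\in C_c^\infty$. Put $v_n=\zeta(m_n-m)$ and $f_n^{ij}=\partial_i\Delta^{-1}v_{n,j}$. By the Calderón–Zygmund inequality and Rellich's theorem, $f_n^{ij}\to0$ weakly in $W^{1,4}_{\rm loc}$ and strongly in $L^4_{\rm loc}$.

Take $\psi_n=\zeta f_n^{ij}$ and sum over $i,j$. The terms containing $\nabla\zeta$ vanish in the limit, which leaves
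$$\int|v_n|^2\,dy+\int v_n\cdot\nabla\Delta^{-1}\mathrm{div}\,v_n\,dy\to0 .$$
The operator $\nabla\Delta^{-1}\mathrm{div}$ is an orthogonal projection in $L^2$, so the second term is non-negative. Hence $v_n\to0$ in $L^2$. ∎

**Proposition A.16.** *Under (S), $\mathbb E|Y-G^*(X)|^2\to0$.*

*Proof.* **The inverse map.** Define
$$m(y)=\mathbb E[X\mid U=y]\;\mathbf 1\{\nu_\delta(y)\ge\rho_\delta(y)/2\}.$$
It is bounded in $L^4(\nu_\delta+\rho_\delta)$. By Pinsker's inequality, $\|\nu_\delta-\rho_\delta\|_{L^1}\to0$, so the set removed by the indicator has vanishing probability. Since $X=Y+\nabla\Phi(Y)/(2\lambda)$ and $\sqrt{\delta\mathcal I}/\lambda\to0$, the third estimate of Lemma A.10 gives

$$\mathbb E|X-m(U)|\to0.\tag{13}$$

By Hölder's inequality, it follows that for bounded $\xi$

$$\frac1{2\lambda}\mathbb E[\xi(U)\cdot\nabla\Phi(Y)]=\int\xi\cdot(m-y)\,\rho_\delta\,dy+o(1)\|\xi\|_\infty.\tag{14}$$

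**Monotonicity.** Let $0\le\psi\in\mathcal C_N$. Then $\chi=\psi/\rho_\delta$ belongs to $\mathcal C_{N'}$ for a fixed $N'$. The right side of (10) is at most $o(\lambda)$. On the left, use the second condition in (2) and then (14). This gives, uniformly in $\psi$,
$$-\int\psi\,dy+\int\partial_e\psi\;e\cdot(m-y)\,dy\le o(1).$$
Since $\int\partial_e\psi\,(e\cdot y)\,dy=-\int\psi\,dy$, this is (11). By Lemma A.15, every subsequence has a further subsequence on which $m\to m_\infty$ in $L^2_{\rm loc}$. The limit satisfies $\partial_e(m_\infty\cdot e)\ge0$ in distributions for all $e$.

**Gradient structure.** Let $j\in C_c^\infty$ be a divergence-free vector field and put $\xi=j/\rho_\delta$. The field $\bar\xi_t(z)=\mathbb E_\rho[\xi(U)\mid Z_t=z]$ is bounded. The product $\rho_t\bar\xi_t$ is a Gaussian convolution of $j$, so it is divergence-free. Hence
$$\mathbb E[(\bar\xi_t\cdot\nabla g_t)(Z_t)]=\int\mathrm{div}(\nu_t\bar\xi_t)\,dz=0 .$$
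Apply Lemma A.9 to $F=\xi(y)-\bar\xi_t(z)$, together with Lemmas A.10, A.12 and A.14:
$$|\mathbb E[\xi(U)\cdot\nabla\Phi(Y)]|\le C\sqrt{K(\delta)}\int\omega_t\sqrt{I(t)}\,dt+o(\lambda)=o(\lambda).$$
By (14) and $\int j\cdot y\,dy=0$, we get $\int j\cdot m_\infty\,dy=0$. Thus $m_\infty=\nabla u$ for some function $u$ on $\mathbb R^d$, and $u$ is convex by the monotonicity step.

**Conclusion.** By (13), $(X,Y)$ converges in law along the subsequence to $(\nabla u(Y^*),Y^*)$ with $Y^*\sim\rho$. This coupling is optimal. Second moments converge, so $\mathbb E|X-Y|^2\to W_2^2(p^{\mathcal S},\rho)$ along the whole sequence. Lemma A.5 completes the proof. ∎

### A.9. Finish of the proof

*Proof of Theorem A.4.* **(a)** There is $d_0>0$ such that every stable generator with $\lambda\le d_0$, $\delta\le\lambda^2$ and $\mathcal D\le d_0$ has $\mathcal D\le\lambda$. Otherwise some sequence would satisfy (S) with $\mathcal D>\lambda$, contrary to Lemma A.14. Under (W) we take $d_0=\infty$ instead, and use the bound $\mathcal D\le C\lambda$ of Lemma A.11.

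In both cases, every sequence of stable generators with $\lambda\to0$, $\delta\le\lambda^2$ and $\mathcal D\le d_0$ satisfies (S). Lemma A.14 and Proposition A.16 apply to each such sequence, which proves (a). They also show that

$$\mathcal L(Y)=\lambda\big(W_2^2(p^{\mathcal S},\rho)+o(1)\big)\tag{15}$$

uniformly over these generators.

**(b)** Let $\mathcal L_\infty=\lim_k\mathcal L(Y_k)$. If $d_0<\infty$, the hypothesis and the bound $\mathbb E|Y_k|^2\le C(1+\mathcal D(Y_k))$ give $\mathcal L_\infty\le d_0/2+C\lambda\le d_0$ for small $\lambda$. In either case, the stable generator of Proposition A.8 has $\mathcal D\le d_0$. Hence $\mathcal L_\infty$ satisfies (15).

Suppose (b) fails. Then there are runs with $\lambda\to0$ and, in each run, an iterate $Y_k$ with
$$\mathbb E|Y_k-G^*(X)|^2>\tau,\qquad\mathcal L(Y_k)\le\mathcal L_\infty+\lambda^2 .$$
By (15), these iterates have $\mathcal D\to0$ and transport cost at most $W_2^2(p^{\mathcal S},\rho)+o(1)$. Their laws converge to $\rho$ in $W_2$ by (3), so Lemma A.5 gives a contradiction.

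**(c)** We may assume $d_0<\infty$. Then $\mathcal L(Y_0)\le d_0/4+C\lambda\le d_0/3$ for small $\lambda$. Summing (5) shows that $\mathcal D(Y_k)\le d_0/2$ for all $k$ once $\eta$ is small enough. ∎

*Proof of Corollary 3.2.* As $\kappa\to0$, the smoothed target converges to $\bar p$ in $W_2$. By Lemma A.5, we can fix $\kappa$ with $\mathbb E|G^*(X)-\bar G(X)|^2\le\tau/4$. Take $\omega_t=e^{-Mt^2}$ with $M>R^2/\kappa^4$, so that (W) holds. Theorem A.4(b) with accuracy $\tau/4$ and the triangle inequality give the claim. ∎
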